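\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\vMF}{\mathrm{vMF}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Why Does Preference Optimization Generalize\\ Under Noisy Feedback? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference labels used to align language models are often wrong. Im and Li
showed that, for von Mises--Fisher embeddings, early-stopped preference
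optimization nevertheless has population risk exponentially small in the
embedding dimension, at noise rates approaching one half. This paper gives a
short and elementary proof of their theorem. We show that a multiple of the
trained weight vector is close, up to sign, to both class directions. A single
change of measure then turns this Euclidean distance into the risk bound. The
argument needs no Bessel function inequalities, Laplace approximation, or
worst-case analysis of angles. It applies to DPO, IPO and SLiC, keeps the original
noise threshold, training horizon and exponent, and gives leading constant one.
It also covers noise caused by annotator uncertainty. We make explicit two
conditions on the loss that the original proof uses implicitly, and show by
counterexample that neither can be dropped.
\end{abstract}

\section{Introduction}

Preference optimization trains a language model on pairs of responses, one of
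which an annotator has marked as better. Methods such as DPO
\citep{rafailov2023}, IPO \citep{azar2023} and SLiC \citep{zhao2023} differ in the
loss that they apply to each pair, and all belong to the family of generalized
preference optimization (GPO) objectives \citep{tang2024}. Since annotators make
mistakes, it matters how much label noise these methods can tolerate.

\citet{im2026} answer this for two classes of embeddings on the unit sphere of
$\R^d$, with concentration $\gamma$. Their main theorem says that, if the classes
are well separated and training on $N$ samples stops early, the population risk
is at most $c\exp(-d\gamma^2/(5(2+\gamma)))$ until the noise rate comes within
order $\sqrt{\log N/N}$ of one half. Their proof, the only one we know of, works
with angles. It treats the radial and tangential parts of each class mean
separately, combines them in a worst-case trigonometric calculation, and estimates
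the mass of a spherical cap by Laplace's method. This leads us to ask:
\begin{center}
\emph{\textbf{Can the full guarantee be obtained without tracking any angles?}}
\end{center}

We show that it can. The key observation is that on the set where a linear
classifier $u$ makes an error,
\[
u^\top x\le 0\quad\Longrightarrow\quad e^{\kappa\mu^\top x}\le e^{\kappa(\mu-u)^\top x}.
\]
The left side is the unnormalized density of a class with mean direction $\mu$.
The integral of the right side over the sphere depends only on $\norm{\mu-u}$.
Thus Euclidean distance controls the risk, and the effects of class overlap,
sampling and training add up by the triangle inequality. We make three
contributions:
\begin{enumerate}
\item We prove both assertions of the main theorem of \citet{im2026}, namely the
risk bound and the inflection point at noise rate one half
(\textbf{Theorem~\ref{thm:main}}). The whole proof is
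\textbf{Appendix~\ref{app:main}}. Its tools are the divergence theorem and the
bounded differences inequality.
\item The same proof removes the hypotheses $d\ge64$ and
$\tan\phi\le\sqrt{\log N}$, gives $c=1$, and lowers the failure probability to
$1/N$. One further expectation calculation gives the companion theorem for
uncertain preferences (Appendix~\ref{app:uncertain}).
\item We show that two conditions on the loss, which are implicit in the original
proof, are needed for the theorem to be true (Appendix~\ref{app:conditions}).
\end{enumerate}

\section{Preliminaries on Preference Optimization}
\label{sec:prelim}

We use the model analyzed by \citet{im2026}. A prompt is represented by its
embedding $x$, a unit vector in $\R^d$ with $d\ge3$. The policy is
$\pi_W(\cdot\mid x)=\mathrm{softmax}(Wx)$. The matrix $W$ is trained from an
initial value $W_0$, which also defines the reference policy.

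\begin{definition}[\textbf{Preference data}]
Fix two response tokens $y_+,y_-$. A preference is a pair $(x,\ell)$, where
$\ell=1$ means $y_+\succ y_-$ and $\ell=-1$ means $y_-\succ y_+$. For a dataset
$\{(x_i,\ell_i)\}_{i=1}^N$, write
\[
z_i=\ell_ix_i,\qquad m=\frac1N\sum_{i=1}^Nz_i .
\]
\end{definition}

\paragraph{The GPO objective.}
Let $\beta>0$, and let $e_\pm$ be the one-hot vectors of $y_\pm$. The softmax
normalizers cancel in the reward margin of $(x,\ell)$, so that
\[
\ell\beta\left(\log\frac{\pi_W(y_+\mid x)}{\pi_W(y_-\mid x)}
-\log\frac{\pi_{W_0}(y_+\mid x)}{\pi_{W_0}(y_-\mid x)}\right)=\ell\,w^\top x,
\qquad w=\beta(W-W_0)^\top(e_+-e_-).
\]
The GPO objective with loss $f$ is therefore
$L(w)=\frac1N\sum_if(w^\top z_i)$. Training is the gradient flow
$\tau\dot W=-\nabla_WL$, where $\tau>0$ is an inverse learning rate. For the hinge
loss this means the unique subgradient flow of the convex function $L$. A
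parameter $\delta\in(0,1]$ sets the training horizon
\[
T_\delta=\frac{\tau\sin\delta}{4\beta^2D},
\]
where the loss $f$ and the constant $D$ are of one of two types:
\begin{itemize}
\item[(i)] $f$ is twice differentiable, $f'(0)<0$, and $|f''|\le D$ on $\R$. This
includes \textbf{DPO}, with $f(r)=\log(1+e^{-r})$ and $D=1/4$, and \textbf{IPO},
with $f(r)=(r-1/2)^2$ and $D=2$.
\item[(ii)] $f(r)=\max(0,1-r)$ is the \textbf{SLiC} loss, $D=1/(2\beta)$, and
$\beta\sin\delta\le1$.
\end{itemize}

\paragraph{Two implicit conditions.}
\citet{im2026} define $D$ in (i) by a supremum over nonnegative arguments, and
state no bound on $\beta$ in (ii). However, the proof of their Lemma~B.3 applies
$|f''|\le D$ at all training margins, including negative ones. For SLiC it bounds
the speed of a margin by $2\beta/\tau$, where the flow gives $2\beta^2/\tau$, and
so presupposes $\beta\le1$. Our conditions ask for no more than this. If either is
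omitted, the risk bound is false (Proposition~\ref{prop:conditions}). For DPO and
IPO the two definitions of $D$ agree. For SLiC the original hypotheses force
$\delta<1/100$, so (ii) admits every $\beta\le100$.

\begin{definition}[\textbf{Population risk}]
The risk of $w$ is the probability that a fresh sample from the clean preference
distribution $\mathcal P$ has nonpositive reward margin:
\[
\Risk(w)=\Prob_{(x,\ell)\sim\mathcal P}(\ell\,w^\top x\le0).
\]
It is unchanged when $w$ is multiplied by a positive number.
\end{definition}

\section{Why Does GPO Generalize Under Noisy Feedback?}

\subsection{Model of Noisy Feedback}

For a unit vector $\mu$ and $\kappa>0$, the von Mises--Fisher distribution
$\vMF(\mu,\kappa)$ has density proportional to $e^{\kappa\mu^\top x}$ on the unit
sphere. Put $\gamma=2\kappa/d$, and fix unit vectors $\mu_+,\mu_-$ at angle
$2\phi\in[0,\pi]$. Under $\mathcal P$, the label $\ell=\pm1$ is uniform and
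$x\sim\vMF(\mu_\pm,\kappa)$ with the matching sign.

\begin{definition}[\textbf{$\epsilon$-mislabeled preference data}]
Draw $N/2$ embeddings from $\vMF(\mu_+,\kappa)$ with label $1$, and $N/2$ from
$\vMF(\mu_-,\kappa)$ with label $-1$. Then reverse each label with probability
$\epsilon$. All draws and reversals are independent.
\end{definition}

\subsection{Analyzing Generalization via Euclidean Distance}

We have $\nabla_WL=\beta(e_+-e_-)\nabla L(w)^\top$ and $\norm{e_+-e_-}^2=2$, so
$\tau\dot w=-2\beta^2\nabla L(w)$. Write $w_t=w(s)$ in the rescaled time
$s=2\beta^2t/\tau$. Then
\begin{equation}\label{eq:flow}
w'(s)=-\frac1N\sum_{i=1}^Nf'\big(w(s)^\top z_i\big)z_i,\qquad w(0)=0,
\end{equation}
and $t\le T_\delta$ becomes $s\le\sin\delta/(2D)$. The proof consists of three
comparisons. Up to positive scalars, $w(s)$ is close to $m$ because training stops
early. Next, $m$ is close to its expectation, a positive multiple of
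\[
v=\tfrac12(\mu_+-\mu_-).
\]
Finally, $\pm v$ is at distance exactly $\cos\phi$ from $\mu_\pm$.

\subsection{Generalization Guarantee}

\begin{theorem}[\textbf{Generalization under noisy feedback}]\label{thm:main}
Train on an $\epsilon$-mislabeled dataset with a loss of type (i) or (ii).
\begin{enumerate}
\item[(a)] Suppose that $N\ge25$ and
\begin{equation}\label{eq:hyp}
\Delta:=\frac{\gamma}{5(2+\gamma)}-\cos\phi-2\sqrt\delta>0,\qquad
0\le\epsilon\le\frac12-\left(\frac{16}{\Delta^2}+\frac32\right)
\frac{2+\gamma}{\gamma}\sqrt{\frac{\log N}{N}} .
\end{equation}
Then, with probability at least $1-1/N$, for all $0<t\le T_\delta$,
\begin{equation}\label{eq:main}
\Risk(w_t)\le\exp\left(-\frac{d\gamma^2}{5(2+\gamma)}\right).
\end{equation}
\item[(b)] For any $N,\gamma,\phi$ and any $t>0$, the risk averaged over datasets
satisfies
\[
\E[\Risk(w_t)]\Big|_{\epsilon=1/2}=\frac12,\qquad
\frac{d^2}{d\epsilon^2}\E[\Risk(w_t)]\Big|_{\epsilon=1/2}=0 .
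\]
\item[(c)] More generally, for $N\ge25$, any $\phi$ and any $0\le\epsilon<1/2$, put
\[
\eta=\frac{2(2+\gamma)}{(1-2\epsilon)\gamma}\sqrt{\frac{\log N}{N}},\qquad
\rho=\cos\phi+\eta+\delta(1+\eta).
\]
Then, with probability at least $1-1/N$, for all $0<t\le T_\delta$,
\[
\Risk(w_t)\le\exp\left(-\frac{(1-\rho^2)\,d\gamma^2}{4(2+\gamma)}\right).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the main theorem of \citet{im2026}, which is their
Theorem~3.3, stated formally as Theorem~B.4. They assume in addition that
$d\ge64$ and $\tan\phi\le\sqrt{\log N}$. They also allow an unspecified constant
factor $c$ in \eqref{eq:main} and failure probability $4/N+8/(N^2d^2)$. Part (c) is
what our argument produces directly, and (a) follows from it by substitution.

\paragraph{Theoretical insight.}
Each term of $\rho$ comes from one of the three comparisons.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!40!black,title=Key takeaways]
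\small
\begin{enumerate}
\item Class overlap costs $\cos\phi$, sampling costs $\eta$, and training costs
$\delta(1+\eta)$. The risk is exponentially small in $d$ whenever their sum stays
below one.
\item Label noise shortens $\E m$ by the factor $1-2\epsilon$ without turning it.
This is the only way in which noise enters the risk bound.
\item The exponent comes from the estimate $A\ge\gamma/(2+\gamma)$ for the length
$A$ of a class mean, integrated over the concentration parameter. No separate tail
asymptotics are needed.
\end{enumerate}
\end{tcolorbox}

\paragraph{Remarks.}
We keep the plan of \citet{im2026}, which is to locate the initial direction of
training and then bound the drift from it. We also keep their label-reversal
argument for (b). Table~\ref{tab:compare} shows what is replaced. The new route also
avoids an incorrect estimate in their Lemma~B.2. There the tangential part of a
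class average is bounded by $4/N$, although its root mean square has order
$N^{-1/2}$.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of the risk bound.}\label{tab:compare}
\vspace{0.1cm}
\begin{tabular}{@{}lp{6.4cm}p{5.3cm}@{}}
\toprule
Step & \citet{im2026} & This paper\\
\midrule
Class mean & Cited inequality for Bessel ratios & Divergence theorem\\
Sampling & Radial and tangential bounds for each class & One bound on $\norm{m-\E m}$\\
Training & Second derivatives of test margins & One bound on $w'$\\
Combining errors & Worst-case trigonometry & Triangle inequality\\
Test error & Laplace's method and inversion of the tail & Change of measure\\
\bottomrule
\end{tabular}
\end{table}

\section{Connecting Theory to Practice}

Removing the hypothesis on $\tan\phi$ matters at realistic sample sizes. The
condition $\Delta>0$ implies $\cos\phi<1/5$, and hence $\tan^2\phi>24$. Together with
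$\tan\phi\le\sqrt{\log N}$, this requires $N>e^{24}>10^{10}$.

Theorem~\ref{thm:main}(c) is informative much earlier. Take $d=512$, $N=2000$,
$\gamma=2$, $\phi=\pi/3$ and $\epsilon=0.2$, which is one of the data configurations
in the controlled experiments of \citet{im2026}. With $\delta=0.01$ we get
$\rho<0.926$. So, with probability at least $0.9995$, the risk of the gradient flow
is below $e^{-18}$ throughout $0<t\le T_\delta$.

\section{Related Works}

\paragraph{Generalization of preference optimization.}
The model and the theorem studied here are due to \citet{im2026}. Their work
extends the finite-time analysis of DPO reward margins in \citet{im2025} to noisy
labels and to the losses of \citet{tang2024}.

\paragraph{Robustness to label noise.}
\citet{long2010} showed that random label noise can defeat minimizers of convex
losses, and our counterexamples are in that spirit. \citet{vanrooyen2015} showed
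that symmetric noise only rescales the mean classifier, and that strongly
regularized convex losses recover this classifier. Lemma~\ref{lem:flow} is the
analogous fact for early stopping. \citet{buna2026} study early-stopped logistic
regression on Gaussian mixtures with flipped labels, and obtain minimax rates for
the excess risk.

\paragraph{Estimates for the von Mises--Fisher distribution.}
The mean bound in Lemma~\ref{lem:vmf} is a weak form of classical inequalities for
Bessel ratios \citep{amos1974,laforgia2010}, and we include a direct proof. The
change of measure is Chernoff's method. \citet[Appendix~C]{shi2018} apply that
method to the component of a vMF vector along its mean direction. We apply it along
the learned classifier, which avoids the reduction to a spherical cap. Our use of
bounded differences \citep{mcdiarmid1989} for the norm of an average is standard.

\section{Conclusion}

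The generalization guarantee for GPO under noisy feedback follows from three
Euclidean comparisons and one change of measure. This argument is shorter than the
original, needs fewer hypotheses on the data, and gives explicit constants.

\paragraph{Limitations and future work.}
Like the original proof, ours concerns gradient flow on the last layer with
single-token responses. The change of measure relies on the exponential form of the
vMF density. Trainable features and anisotropic embeddings would require further
ideas.

\begin{thebibliography}{13}

\bibitem[Amos(1974)]{amos1974}
D.~E. Amos.
Computation of modified Bessel functions and their ratios.
\emph{Mathematics of Computation}, 28:239--251, 1974.

\bibitem[Azar et~al.(2023)]{azar2023}
M.~G. Azar et~al.
A general theoretical paradigm to understand learning from human preferences.
arXiv:2310.12036, 2023.

\bibitem[Buna et~al.(2026)]{buna2026}
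A.~Buna, S.~X. Liu, and P.~Rebeschini.
Minimax optimal early-stopped gradient descent for Gaussian mixture classification.
arXiv:2608.06250, 2026.

\bibitem[Im and Li(2025)]{im2025}
S.~Im and S.~Li.
Can DPO learn diverse human values? A theoretical scaling law.
In \emph{NeurIPS}, 2025. arXiv:2408.03459.

\bibitem[Im and Li(2026)]{im2026}
S.~Im and S.~Li.
How well can preference optimization generalize under noisy feedback?
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2510.01458.

\bibitem[Laforgia and Natalini(2010)]{laforgia2010}
A.~Laforgia and P.~Natalini.
Some inequalities for modified Bessel functions.
\emph{Journal of Inequalities and Applications}, Article 253035, 2010.

\bibitem[Long and Servedio(2010)]{long2010}
P.~M. Long and R.~A. Servedio.
Random classification noise defeats all convex potential boosters.
\emph{Machine Learning}, 78:287--304, 2010.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
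C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Rafailov et~al.(2023)]{rafailov2023}
R.~Rafailov et~al.
Direct preference optimization: Your language model is secretly a reward model.
In \emph{NeurIPS}, 2023.

\bibitem[Shi et~al.(2018)]{shi2018}
X.~Shi, X.~Li, and T.~Cai.
Spherical regression under mismatch corruption with application to automated
knowledge translation. arXiv:1810.05679, 2018.

\bibitem[Tang et~al.(2024)]{tang2024}
Y.~Tang et~al.
Generalized preference optimization: A unified approach to offline alignment.
In \emph{ICML}, 2024.

\bibitem[van Rooyen et~al.(2015)]{vanrooyen2015}
B.~van Rooyen, A.~K. Menon, and R.~C. Williamson.
Learning with symmetric label noise: The importance of being unhinged.
In \emph{NeurIPS}, 2015. arXiv:1505.07634.

\bibitem[Zhao et~al.(2023)]{zhao2023}
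Y.~Zhao et~al.
SLiC-HF: Sequence likelihood calibration with human feedback.
arXiv:2305.10425, 2023.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[von Mises--Fisher mean and halfspace bound]\label{lem:vmf}
Let $x\sim\vMF(\mu,\kappa)$. Then $\E x=A\mu$, where $A\ge\gamma/(2+\gamma)$ does
not depend on $\mu$. Moreover, if $u\in\R^d$ and $\norm{u-\mu}\le\rho$, then
\[
\Prob(u^\top x\le0)\le\exp\left(-\frac{(1-\rho^2)\,d\gamma^2}{4(2+\gamma)}\right).
\]
\end{lemma}

\paragraph{Proof.}
Let $S$ and $B$ be the unit sphere and ball. For $k\ge0$ put
$Z(k)=\int_Se^{k\mu^\top x}$, which is the same for every unit vector $\mu$. The
divergence theorem for the fields $e^{k\mu^\top x}\mu$ and $e^{k\mu^\top x}x$ gives
\[
Z'(k)=k\int_Be^{k\mu^\top x},\qquad
Z(k)=\int_B(d+k\mu^\top x)\,e^{k\mu^\top x}\le(d+k)\int_Be^{k\mu^\top x}.
\]
Hence $(\log Z)'(k)\ge k/(d+k)$. By symmetry about $\mu$ we have $\E x=A\mu$, and
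$A=(\log Z)'(\kappa)\ge\kappa/(d+\kappa)=\gamma/(2+\gamma)$.

For the second claim we may assume $\rho\le1$. Since
$\mathbf 1\{u^\top x\le0\}\le e^{-\kappa u^\top x}$ and $Z$ is increasing,
\[
\Prob(u^\top x\le0)\le\frac{\int_Se^{\kappa(\mu-u)^\top x}}{Z(\kappa)}
\le\frac{Z(\rho\kappa)}{Z(\kappa)}
\le\exp\left(-\int_{\rho\kappa}^{\kappa}\frac{k\,dk}{d+\kappa}\right)
=\exp\left(-\frac{(1-\rho^2)\kappa^2}{2(d+\kappa)}\right).
\]
Substitute $\kappa=d\gamma/2$. \qed

\begin{lemma}[Training follows the mean]\label{lem:flow}
Let $p=-f'(0)>0$. For $0<s\le\sin\delta/(2D)$,
\[
\norm{w(s)-spm}\le\delta\,sp\norm m .
\]
\end{lemma}

\paragraph{Proof.}
For type (i), \eqref{eq:flow} and $\norm{z_i}=1$ give $\norm{w'-pm}\le D\norm w$.
Let $M=\max_{[0,s]}\norm w$. Integrating,
\[
\norm{w(r)-rpm}\le sDM\le\delta M/2\qquad(0\le r\le s).
\]
Thus $M\le sp\norm m+M/2$, that is, $M\le2sp\norm m$. Now take $r=s$.

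For type (ii), $p=1$ and $s\le\beta\sin\delta\le1$. Since $\norm{w'}\le1$, all
margins are below $1$ before time $1$. There $f'=-1$, so $w(s)=sm$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(c).}
By Lemma~\ref{lem:vmf}, $\E m=bv$ with
$b=(1-2\epsilon)A\ge(1-2\epsilon)\gamma/(2+\gamma)$. Let $F=\norm{m-\E m}$. The
$z_i$ are independent unit vectors, so $\E F\le(\E F^2)^{1/2}\le N^{-1/2}$, and
changing one $z_i$ changes $F$ by at most $2/N$. For any function of $N$
independent variables with this last property, the bounded differences inequality
\citep{mcdiarmid1989} states that $\Prob(F>\E F+r)\le e^{-Nr^2/2}$ for $r>0$. So,
with probability at least $1-1/N$,
\begin{equation}\label{eq:conc}
\norm{m-\E m}\le\frac{1+\sqrt{2\log N}}{\sqrt N}\le2\sqrt{\frac{\log N}{N}},
\end{equation}
where the second inequality uses $N\ge25$.

On this event $\norm{m/b-v}\le\eta$, and hence $\norm{m/b}\le1+\eta$. For any
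$0<s\le\sin\delta/(2D)$, put $u=w(s)/(spb)$. By Lemma~\ref{lem:flow},
\[
\norm{u-v}\le\norm{u-m/b}+\norm{m/b-v}\le\delta(1+\eta)+\eta .
\]
Also $\norm{\pm v-\mu_\pm}=\frac12\norm{\mu_++\mu_-}=\cos\phi$. Therefore
$\norm{\pm u-\mu_\pm}\le\rho$ for both signs. Apply Lemma~\ref{lem:vmf} to
$(u,\mu_+)$ and to $(-u,\mu_-)$ and average. This bounds $\Risk(u)=\Risk(w(s))$ as
claimed. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
The first condition in \eqref{eq:hyp} gives $\cos\phi<1/5$, $\delta<1/100$ and
$\Delta<1/5$. The second then gives $\eta\le\Delta^2/16<1/400$. Hence $\rho<1/4$
and $(1-\rho^2)/4>1/5$, so (c) implies \eqref{eq:main}. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Conditioning on the set of reversed labels shows that $G(\epsilon)=\E[\Risk(w(s))]$
is a polynomial on $[0,1]$. Almost surely $m\ne0$, because the $z_i$ are
independent and have no atoms. Then $w'(0)=pm\ne0$, so $L(w(s))<L(0)$ and
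$w(s)\ne0$. Hyperplanes have probability zero, so $\Risk(-w(s))=1-\Risk(w(s))$.

Negating every label turns an $\epsilon$-mislabeled dataset into a
$(1-\epsilon)$-mislabeled one. By uniqueness of the flow \eqref{eq:flow}, it turns
$w(s)$ into $-w(s)$. Thus $G(1-\epsilon)=1-G(\epsilon)$. Evaluate this identity and
its second derivative at $\epsilon=1/2$. \qed

\section{Proofs under the Uncertainty Model}\label{app:uncertain}

In the \emph{$\omega$-uncertain} model of \citet{im2026}, with $\omega>0$, the
embeddings are drawn as before. Each then independently receives label $1$ with
probability $\sigma(2\lambda v^\top x)$, where $\lambda=\kappa/\omega$ and $\sigma$
is the logistic function. The associated noise rate is
$\epsilon_\omega=\sigma(-2\lambda h)$, where
\[
h=t_0\sin^2\phi-\sqrt{1-t_0^2}\,\sin\phi\cos\phi,\qquad
t_0=\frac{\gamma}{\sqrt{\gamma^2+q^2}+q},\qquad q=1-\frac3d .
\]
This is the value of $t_0$ in their appendix. Their main text has half this value,
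and the proof below covers both. When $h=0$, the rate $\epsilon_\omega$ is
identically $1/2$ and does not parametrize the model. The next result is their
Theorem~C.2, without its $O(1/d)$ loss in the noise threshold.

\begin{theorem}[\textbf{Generalization under uncertain feedback}]
For $d\ge9$, Theorem~\ref{thm:main}(a) holds for $\omega$-uncertain data with
$\epsilon_\omega$ in place of $\epsilon$. So does Theorem~\ref{thm:main}(b),
provided $h\ne0$.
\end{theorem}

\paragraph{Proof.}
For (a), only $\E m$ has to be recomputed. We have
$\E m=\E[x\tanh(\lambda v^\top x)]$, with $x$ drawn from the equal mixture of the two
classes. Reflection in $v^\perp$ preserves this mixture and negates $v^\top x$, so
$\E m=bv$ for some $b$. With $Y=|v^\top x|$ and $\norm v=\sin\phi$,
\[
b\sin^2\phi=\E[Y\tanh(\lambda Y)],\qquad \E Y\ge A\sin^2\phi .
\]
Since $\tanh(\lambda h)=1-2\epsilon_\omega>0$, we have $0<h\le t_0\sin^2\phi$. As
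$\tanh$ is increasing and concave on $[0,\infty)$,
\[
Y\tanh(\lambda Y)\ge\tanh(\lambda h)\min(Y,Y^2/h)\ge(1-2\epsilon_\omega)(Y-h/4).
\]
For $d\ge9$ we have $q\ge2/3$, so
$t_0\le2\gamma/(\gamma+3q)\le2\gamma/(2+\gamma)$. It follows that
\[
b\ge(1-2\epsilon_\omega)\left(A-\frac{t_0}4\right)
\ge\frac{(1-2\epsilon_\omega)\gamma}{2(2+\gamma)} .
\]
The $z_i$ are still independent unit vectors, so \eqref{eq:conc} applies. The proof
in Appendix~\ref{app:main} now goes through with $\eta$ doubled. Then $\eta<1/200$,
which still gives $\rho<1/4$.

For (b), regard the expected risk as a function $G$ of $\lambda\in\R$. It is smooth,
because each labeling has probability $\prod_i\sigma(2\lambda\ell_iv^\top x_i)$,
whose derivatives in $\lambda$ are bounded uniformly in the embeddings. Negating all
labels gives $G(-\lambda)=1-G(\lambda)$, as before. Since
$\lambda=h^{-1}\operatorname{artanh}(1-2\epsilon_\omega)$, the function $G-1/2$ is
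smooth and odd in $\epsilon_\omega-1/2$. \qed

\section{The Conditions on the Loss Cannot Be Dropped}\label{app:conditions}

This appendix justifies the two conditions discussed in Section~\ref{sec:prelim}. It
is not used in the proofs above. Take $\gamma=2$, $\cos\phi=1/20$,
$\delta=10^{-4}$ and $\epsilon=1/4$, so that $\kappa=d$ and $\Delta=3/100$. For large
$N$, both \eqref{eq:hyp} and $\tan\phi\le\sqrt{\log N}$ hold, and the risk bound in
question is $ce^{-d/5}$.

\begin{proposition}\label{prop:conditions}
Fix a sufficiently large even $N$, and consider either
\begin{enumerate}
\item $f(r)=(r-1/2)^2+K\max(0,-r)^3$ with $D=\sup_{r\ge0}|f''(r)|=2$ and $K$
sufficiently large, or
\item the hinge loss with $D=1/(2\beta)$ and $\beta$ sufficiently large,
\end{enumerate}
where $K$ and $\beta$ do not depend on $d$. For all large $d$, with probability at
least $1/2$, the risk at time $T_\delta$ is at least $\frac14e^{-2d/25}$. In
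particular, the bound $ce^{-d/5}$ fails for every constant $c$.
\end{proposition}

\paragraph{Proof.}
\emph{Two events.} Let $I$ index the positive samples whose labels were reversed, and
let $\bar x$ be their average. Given a nonempty $I$, we have
$\E\norm{\bar x-A\mu_+}^2\le1/|I|$. So, for large $N$ and every $d$, with probability
at least $3/4$,
\begin{equation}\label{eq:flipped}
I\ne\emptyset\quad\text{and}\quad\norm{\bar x-A\mu_+}\le1/100 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\{\mu_+,\mu_-\}^\perp$. It maps the
uniform law on the sphere to the uniform law on the unit ball of dimension $d-2$. The
vMF density relative to the uniform law is at most $e^d$, so
$\Prob(\norm{\Pi z_i}\le1/3)\le e^d3^{2-d}\to0$ as $d\to\infty$. By independence and
rotational symmetry, $\E(z_i^\top\Pi z_j)^2\le1/(d-2)$ for $i\ne j$. Hence, with
probability tending to one, $u=10\sum_j\Pi z_j$ satisfies
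\begin{equation}\label{eq:sep}
\norm u\le10N\quad\text{and}\quad u^\top z_i\ge1\ \text{ for all }i .
\end{equation}
Assume \eqref{eq:flipped} and \eqref{eq:sep}, and write $w=w(s)$ at
$s=\sin\delta/(2D)$.

\emph{The flow nearly fits the wrong labels.} Both losses are convex, so along the
flow $\frac12(\norm{w-y}^2)'\le L(y)-L(w)$ for every $y\in\R^d$. Integrating, and
using that $L$ decreases along the flow, gives
\begin{equation}\label{eq:convex}
L(w)\le L(y)+\norm y^2/(2s).
\end{equation}
We claim that $w\ne0$ and $w^\top z_i\ge-\norm w/100$ for all $i$.

In case 1, take $y=\alpha u$ in \eqref{eq:convex}. For a small $\alpha>0$ depending
only on $N$ and $\delta$,
\[
L(w)\le\tfrac14-\alpha+100N^2\alpha^2\left(1+\tfrac1{2s}\right)\le\tfrac14-\tfrac\alpha2 .
\]
Since $f(r)\ge1/4-r$, this forces $\norm w\ge\alpha/2$. It also forces
$w^\top z_i\ge-(N/(4K))^{1/3}$ for every $i$, so the claim holds for large $K$. In
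case 2, $s=\beta\sin\delta$. Taking $y=u$ gives $L(w)\le50N^2/s<1/N$ for large
$\beta$, so every margin is positive.

\emph{The risk is large.} Put $n=w/\norm w$. Since $z_i=-x_i$ for $i\in I$, the
claim gives $n^\top\bar x\le1/100$. By \eqref{eq:flipped} and $A\ge1/2$, we get
$n^\top\mu_+\le1/25$. Reflecting a unit vector $x$ with $n^\top x>0$ in $n^\perp$
therefore lowers $\kappa\mu_+^\top x$ by at most $2d/25$. So the error probability
$\theta$ on the positive class satisfies $\theta\ge e^{-2d/25}(1-\theta)$. Hence
$\Risk(w)\ge\theta/2\ge\frac14e^{-2d/25}$. \qed

\end{document}
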